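# Sharp Bounds on the Proportion of Asymptotically Independent Fourier Ordinates under Tapered Spatial Sampling Designs

Claude

*Autonomous unpublished manuscript*

Running Head: Independent DFTs by Design

**ABSTRACT**

A random field is observed at independent random sites in an expanding region of $\mathbb R^d$. This paper determines what proportion of the Fourier frequencies can be retained if the discrete Fourier transforms are to be pairwise asymptotically independent for every weakly dependent field. The region and the sampling density may be chosen freely, provided that the density is continuous and vanishes on the boundary. If the retained frequencies form a sublattice, the best proportion is $1/(d+1)$ under mixed increasing domain asymptotics and $1/(2d+1)$ under pure increasing domain asymptotics. If they form an arbitrary subset, the suprema are $1/2$ and $1/3$ in every dimension. These are approached on regions close to the cube. For general lattices of frequencies the problem is solved on every region: a suitable density exists if and only if the translates of the region by the dual lattice cover space at least once in the mixed case, and at least $d+1$ times in the pure case.

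*AMS subject classification:* Primary 62M30; Secondary 62M15, 42B05, 52C17.

*Keywords and phrases:* Asymptotic independence, DFT, Difference set, Multiple covering, Spatial design.

## 1 Introduction

Frequency domain methods treat the discrete Fourier transforms (DFTs) of the data as nearly independent. Bandyopadhyay and Lahiri (2009), cited below as BL, examined this property for spatial data. In their stochastic design, $n$ sites $\lambda_nX_1,\dots,\lambda_nX_n$ are generated from a density $f$ on a subset $D$ of the unit cube. The ratio $n/\lambda_n^d$ has a finite limit under *pure increasing domain* (PID) asymptotics and diverges under *mixed increasing domain* (MID) asymptotics. BL showed that two DFTs are asymptotically independent if the distance between their frequencies is of larger order than $1/\lambda_n$. At distances of order $1/\lambda_n$, independence typically fails.

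Later work has dealt with this in two ways. One is to assume uniform sampling on a rectangle, for which the whole Fourier grid is asymptotically uncorrelated (cf. Bandyopadhyay and Subba Rao (2017)). The other is to use widely separated frequencies (cf. Bandyopadhyay, Lahiri and Nordman (2015), Yang and Guan (2024)). The second retains a vanishing proportion of the grid, and Subba Rao (2018) quantified the resulting loss of efficiency.

For uniform sampling, independence amounts to orthogonality of exponentials in $L^2(D)$. A convex region has a complete orthogonal system only if it tiles space (Lev and Matolcsi (2022)), and a ball in dimension $d\ge2$ has only finite orthogonal systems (Fuglede (2001)). These results leave open how much can be recovered by a good choice of $f$.

That question is studied here. The limiting covariance in BL involves $f^2$ under MID, but *both $f$ and $f^2$* under PID, so the two structures have different answers. Call $f$ *tapered* if it is continuous and vanishes on the boundary of $D$. On a strictly convex region with $d\geq 2$, no other continuous density gives a positive proportion of independent DFTs. The main findings are as follows.

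(i) A lattice of frequencies can be made independent by a tapered density if and only if the translates of $D$ by the dual lattice form a covering (MID) or a $(d+1)$-fold covering (PID).

(ii) Over all regions and tapered densities, the supremum of the proportion of Fourier frequencies with pairwise asymptotically independent DFTs is:

| Retained frequencies | MID | PID |
|---|---|---|
| sublattice of the Fourier grid | $1/(d+1)$ | $1/(2d+1)$ |
| arbitrary subset of the Fourier grid | $1/2$ | $1/3$ |

For $d\ge2$, the same suprema hold over strictly convex regions and all continuous densities.

(iii) Even if the frequencies may lie anywhere, under PID a tapered density gives at most $\frac{16}{25}\operatorname{vol}(D)$ independent DFTs per Fourier frequency. This constant is not claimed to be sharp.

The main result is the construction behind the second row of the table. The obstruction for lattices is topological and grows with the dimension, yet periodic sets of frequencies escape it. The sets used are niveau sets (Ruzsa (1991)), of the kind with which Kříž (1987) separated topological from measurable recurrence; see also Griesmer (2021). The new step is to construct a density that vanishes on the entire boundary while both it and its square have no nonzero frequencies in the difference set. To my knowledge, the results (i)–(iii) have not appeared before.

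Section 2 gives the framework. Lattices are treated in Section 3 and general sets of frequencies in Section 4. Section 5 discusses consequences, and Sections 6 and 7 contain the proofs.

## 2 Theoretical Framework

Write $e(t)=\exp(2\pi\iota t)$ with $\iota=\sqrt{-1}$, and $\hat w(z)=\int w(x)e(-z\cdot x)\,dx$. Volume is denoted by $|\cdot|$ and cardinality by $\#$. Put $Q=(-\frac12,\frac12)^d$ and $Q_\eta=[-\frac12+\eta,\frac12-\eta]^d$. Subsets of $Q$ are also regarded as subsets of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. All lattices have full rank.

### 2.1 Sampling region and design

A *region* is a connected open set $D\subset Q$ that contains the origin and whose boundary meets $O(t^{1-d})$ cubes of the grid of mesh $t$ as $t\to0$. Convex sets satisfy this boundary condition.

A *design density* is a probability density $f$ that is continuous on $\bar D$, vanishes outside $\bar D$, and has support $\bar D$. It is *tapered* if $f=0$ on $\partial D$. Put $K=\int f^2$, so that $K\ge1/|D|$.

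Let $X_1,X_2,\dots$ be iid with density $f$ and independent of the field $Z$. Suppose that $\lambda_n\uparrow\infty$ at least as fast as some positive power of $n$, and that $n/\lambda_n^d\to c_*$. Here $c_*\in(0,\infty)$ under PID, while $c_*=\infty$ and $c_*^{-1}=0$ under MID. The DFT is
$$d_n(\omega)=\lambda_n^{d/2}n^{-1}\sum_{j=1}^n Z(\lambda_nX_j)\exp(\iota\lambda_n\,\omega\cdot X_j).$$

### 2.2 Conditions on the random field

A zero mean stationary field is *admissible* if it satisfies (A.1) and (A.2) of BL. These require that the strong mixing coefficient between sets of volume at most $b$ and at distance at least $a$ be at most $\gamma_1(a)\gamma_2(b)$, and that for some $\tau>0$:

- $E|Z(0)|^{2+\tau}<\infty$ and $\int_1^\infty a^{d-1}\gamma_1(a)^{\tau/(2+\tau)}da<\infty$;
- $\gamma_2$ is bounded if $d=1$, and $\gamma_2(b)=o(b^\kappa)$ with $\kappa=2/(3\max\{1,\tau-1\})$ if $d\ge2$.

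Let $\psi$ be the spectral density of $Z$, and set
$$C_\omega(z)=c_*^{-1}\operatorname{Var}(Z(0))\,\hat f(z)+(2\pi)^d\psi(\omega)\,\widehat{f^2}(z).\tag{2.1}$$

Fix a *band* $B$, that is, a compact box of positive volume in the half-space where the first coordinate is positive. This choice excludes the zero frequency and conjugate pairs.

**Theorem A** (BL, Theorems 4.1 and 4.2). *Let $Z$ be admissible and let $\omega_{jn}\to\omega_j\in B$ for $j=1,2$. Then $d_n(\omega_{jn})$ has a circular complex Gaussian limit with variance $C_{\omega_j}(0)$. Put $z_n=\lambda_n(\omega_{2n}-\omega_{1n})/2\pi$. If $\|z_n\|\to\infty$ or $z_n\to z\ne0$, the pair has a jointly circular Gaussian limit. Its covariance is zero in the first case and has modulus $|C_{\omega_1}(z)|$ in the second.*

BL prove this conditionally on almost every sequence of sites. Only the unconditional form is used here.

### 2.3 Frequency schemes

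A *scheme* is a sequence of nonrandom finite sets $\Omega_n\subset B$. It is a *Fourier scheme* if $\Omega_n\subset2\pi\lambda_n^{-1}\mathbb Z^d$. Its *yield* is
$$\rho=\limsup_{n\to\infty}\frac{\#\Omega_n}{|B|\,(\lambda_n/2\pi)^d}.$$
For a Fourier scheme, this is the proportion of Fourier frequencies retained. A periodic discrete set $\Lambda\subset\mathbb R^d$ *generates* the scheme $\Omega_n=B\cap2\pi\lambda_n^{-1}\Lambda$. Its yield is $\operatorname{dens}\Lambda$, the number of points of $\Lambda$ per unit volume.

**Definition.** A scheme is *independent* if the following holds for every admissible field. Whenever $\omega_{1n}\ne\omega_{2n}$ belong to $\Omega_n$ and converge along a subsequence, $(d_n(\omega_{1n}),d_n(\omega_{2n}))$ converges in distribution along it to a vector with independent components.

The definition is pairwise. Nothing is claimed about the joint law of a growing number of DFTs.

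Put $\mathcal W=\{f^2\}$ under MID and $\mathcal W=\{f,f^2\}$ under PID. A set $\Lambda\subset\mathbb R^d$ is called *orthogonal* if $\hat w(k-k')=0$ for all $w\in\mathcal W$ and all distinct $k,k'\in\Lambda$.

**Proposition 2.1.** *Let $f$ be a design density.*

*(a) A periodic orthogonal set generates an independent scheme. A lattice that generates an independent scheme is orthogonal.*

*(b) Suppose that an independent scheme has yield greater than $\rho_0>0$. Then for every integer $R\ge1$ there is an orthogonal set $\Lambda_R\subset[0,R]^d$ with $\#\Lambda_R\ge\rho_0R^d$. For a Fourier scheme, one can take $\Lambda_R\subset\mathbb Z^d$.*

**Proposition 2.2.** *Let $d\ge2$ and let $D$ be strictly convex. Under either structure, a design density that admits an independent scheme of positive yield is tapered.*

## 3 Results for lattices of frequencies

For a lattice $L$, call $D+L$ an *$m$-fold covering* if every point lies in at least $m$ of the open sets $D+l$, $l\in L$. Let $\theta_m(D)$ be the infimum of $|D|/\det L$ over such lattices. For convex $D$, this is the usual $m$-fold lattice covering density.

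**Theorem 3.1.** *Let $D$ be a region and let $\Lambda$ be a lattice with dual lattice $L$.*

*(a) Under MID, $\Lambda$ generates an independent scheme for some tapered design density if and only if $D+L$ is a covering.*

*(b) Under PID, it does so if and only if $D+L$ is a $(d+1)$-fold covering. Moreover, every such density satisfies*
$$K\operatorname{dens}\Lambda\le\frac1{d+1}.\tag{3.1}$$

Since $\operatorname{dens}\Lambda=\det L$, the supremum of the yields of lattices with tapered densities is $|D|/\theta_1(D)$ under MID and $|D|/\theta_{d+1}(D)$ under PID. For sublattices of the Fourier grid, the theorem gives the first row of the table.

**Corollary 3.2.** *Let $m=d+1$ under MID and $m=2d+1$ under PID. A sublattice of $\mathbb Z^d$ that generates an independent scheme for a tapered design density has index at least $m$. Index $m$ is attained, with a tapered design density, on every region containing $Q_{1/(2m)}$.*

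## 4 Results for general sets of frequencies

### 4.1 Subsets of the Fourier grid

**Theorem 4.1.** *Let $f$ be a design density, and consider an independent Fourier scheme with yield $\rho$.*

*(a) Under either structure, $\rho\le1/2$ unless $f=1$ almost everywhere on $Q$.*

*(b) Under PID, $\rho\le1/3$ unless $f$ is constant on $D$ and $|D|\in\{\frac12,1\}$.*

A tapered density is never one of these exceptions. Product designs fall far short of the bounds. For $f\propto\prod_i\cos\pi x_i$ on $Q$, the function $\widehat{f^2}$ is nonzero on $\{-1,0,1\}^d$, so $\rho\le2^{-d}$. For $f\propto\prod_i\cos^2\pi x_i$, it is nonzero on $\{-2,\dots,2\}^d$, so $\rho\le3^{-d}$.

Nevertheless, both bounds are sharp in every dimension. It suffices to apply a one-dimensional window to a single, suitably warped, coordinate.

**Theorem 4.2.** *For every $d\ge1$ and $\varepsilon>0$, there are $\eta>0$ and periodic sets $\Lambda_2,\Lambda_3\subset\mathbb Z^d$, with $\operatorname{dens}\Lambda_q>1/q-\varepsilon$, having the following property. For every region $D\supset Q_\eta$, there is a continuous function $\Phi:\mathbb T^d\to\mathbb R$, vanishing outside $D$, such that:*

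*(a) the density proportional to $|\sin\pi\Phi|$ on $D$ is a tapered design density, for which $\Lambda_2$ generates an independent scheme under MID;*

*(b) the function $2\sin^2\pi\Phi$ on $D$ is a tapered design density with $K=3/2$, for which $\Lambda_3$ generates an independent scheme under PID.*

One may take $D=\{x:\sum_i(2x_i)^p<1\}$ with $p$ a large even integer, which is smooth and strictly convex. In part (b), $K\operatorname{dens}\Lambda_3$ is arbitrarily close to $1/2$. Hence, for every $d\ge2$, inequality (3.1) fails for finite unions of cosets of a lattice.

### 4.2 Unrestricted frequencies

**Theorem 4.3.** *Under PID, every independent scheme for a tapered design density has yield*
$$\rho\le\frac{16}{25K}\le\frac{16}{25}|D|.$$

## 5 Some implications of the main results

*Curved regions.* For a disc, $\theta_1=2\pi/\sqrt{27}$ (Kershner (1939)) and $\theta_3=3.435\ldots$ (Blundon (1957)). The supremum of the yields of lattices, over all design densities, is therefore about $0.827|D|$ under MID and $0.291|D|$ under PID. Uniform sampling gives yield zero.

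Every planar convex region has $\theta_1\le3/2$ (Fáry (1950)), and $2/3>16/25$. Thus, on every strictly convex planar region, some design under MID has a larger yield than any design and any scheme under PID.

*Convolution densities.* A remark in Section 4.2 of BL states that independence on the whole Fourier grid extends to densities having a suitable uniform convolution factor. Theorem 4.1(a) shows that this cannot hold for a nonuniform design density on $Q$. Such a factor produces zeros of $\hat f$, but not necessarily of $\widehat{f^2}$. For example, the triangular density $f(x)=2(1-2|x|)_+$ belongs to that class, and
$$\widehat{f^2}(z)=\frac{8(\pi z-\sin\pi z)}{(\pi z)^3}>0\qquad(z\ne0).$$
The theorems of BL quoted above are not affected.

*Scope.* The number $\eta$ in Theorem 4.2 is extremely small and $\Phi$ is very irregular. The theorem shows that the bounds of Theorem 4.1 cannot be lowered, but it does not supply a practical design. The optimum over unrestricted schemes on a fixed region is not determined here. For the disc under PID, it lies between $0.29|D|$ and $0.64|D|$.

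## 6 Proofs of the results from Sections 2 and 3

### 6.1 Proof of Proposition 2.1

The Gaussian field with covariance function $c(x)=\prod_i(1-|x_i|/t)_+$ has finite range, so it is admissible. It has variance one, and $(2\pi)^d\psi(\omega)\sim t^d$ as $t\to0$. By (2.1), for fixed $\omega$ and $z$,
$$C_\omega(z)=0\text{ for all admissible fields}\iff\hat w(z)=0\text{ for all }w\in\mathcal W.\tag{6.1}$$

(a) Let $\Lambda$ be orthogonal, and take two frequency sequences as in the definition of independence. Then $\hat w(z_n)=0$ for $w\in\mathcal W$. Every subsequence has a further subsequence along which $\|z_n\|\to\infty$ or $z_n\to z$. In the latter case $\hat w(z)=0$ by continuity, and in particular $z\ne0$. Theorem A gives the same product limit in all cases.

Conversely, let $\Lambda$ be a lattice that generates an independent scheme, and let $z\in\Lambda\setminus\{0\}$. Choose $k_n\in\Lambda$ so that $2\pi k_n/\lambda_n$ tends to an interior point of $B$. Theorem A and (6.1), applied to $k_n$ and $k_n+z$, give $\hat w(z)=0$.

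(b) The set $(\lambda_n/2\pi)B$ meets $(1+o(1))|B|(\lambda_n/2\pi R)^d$ of the cubes $R(j+[0,1)^d)$, $j\in\mathbb Z^d$. Hence, for infinitely many $n$, one of these cubes contains at least $m=\lceil\rho_0R^d\rceil$ points of $(\lambda_n/2\pi)\Omega_n$. Translate $m$ such points by $-Rj$. Along a subsequence they converge to points $k_1,\dots,k_m\in[0,R]^d$, and the corresponding frequencies converge to a common $\omega\in B$. For a Fourier scheme, the $k_i$ are integer points.

The $k_i$ are distinct. Indeed, if $k_1=k_2$, then for the Gaussian field above,
$$E|d_n(\omega_{1n})-d_n(\omega_{2n})|^2\le\sup_{x\in Q}|e(z_n\cdot x)-1|^2\Big(\frac{\lambda_n^d}{n}+\|f\|_\infty\int|c|\Big)\to0.$$
For small $t$ the marginal limits are nondegenerate, so this contradicts independence. Theorem A and (6.1) now show that $\{k_1,\dots,k_m\}$ is orthogonal. ∎

### 6.2 Proof of Proposition 2.2

The following lemma adapts to incomplete systems the diffraction argument of Lev and Matolcsi (2022), which builds on Hof (1995).

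**Lemma 6.1.** *Suppose that an independent scheme has yield greater than $\rho_0>0$. Then there is a locally finite positive measure $\mu$ with $\mu(\{0\})\ge\rho_0$ such that $w*\mu=\int w$ almost everywhere for each $w\in\mathcal W$.*

**Proof.** Take $\Lambda_R$ from Proposition 2.1(b). Put $m=\#\Lambda_R$, $P_R(x)=\sum_{k\in\Lambda_R}e(k\cdot x)$ and $\mu_R=m^{-1}|P_R|^2dx$. Orthogonality gives $w*\mu_R\equiv\int w$.

Since $w$ is bounded below by a positive constant on some ball, the $\mu_R$ are locally uniformly bounded. Let $\mu$ be a vague limit along a sequence $R\to\infty$. For continuous compactly supported $g$, we have $(g*w)*\mu=\int g\int w$. Hence $w*\mu=\int w$ almost everywhere.

Now let $g$ be smooth and compactly supported, with $0\le g\le1$ and $g(0)=1$. Put $U_R=[-\sqrt R,R+\sqrt R]^d$. Since $\hat g$ is integrable with integral one,
$$\int gP_R\,\widehat{1_{U_R}}=\sum_{k\in\Lambda_R}\int_{U_R}\hat g(\xi-k)\,d\xi=m(1+o(1)).$$
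The Cauchy–Schwarz inequality and Plancherel's identity give $m^2(1+o(1))\le m|U_R|\int g^2d\mu_R$. Thus $\int g^2d\mu\ge\rho_0$. Letting the support of $g$ shrink to the origin completes the proof. ∎

To prove the proposition, first note that $\partial D\cap(\partial D+t)$ has surface measure zero for each $t\ne0$. By strict convexity, a point of this set is an endpoint of a chord through $D$ that is parallel to $t$ and has length $\|t\|$. Chord length is strictly concave on the projection of $D$ onto $t^\perp$. Its level sets therefore meet each line in at most two points, so they are null. The upper and lower parts of $\partial D$ are locally Lipschitz graphs over this projection, which proves the claim.

Write the measure of Lemma 6.1 as $\mu=a\delta_0+\nu$, with $a>0$ and $\nu(\{0\})=0$. By Fubini's theorem, $\nu\{t:x-t\in\partial D\}=0$ for almost every $x\in\partial D$. At such an $x$, the function $f^2*\nu$ is continuous, by dominated convergence.

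Now $af^2=K-f^2*\nu$ almost everywhere. So the limits of $f^2$ at $x$ from inside and from outside $D$ agree, and $f(x)=0$. By continuity, $f=0$ on all of $\partial D$. ∎

### 6.3 Proof of Theorem 3.1

Put $V=\det L=\operatorname{dens}\Lambda$. The $L$-periodization of $w$ has Fourier coefficients $\hat w(k)/V$, $k\in\Lambda$. By Proposition 2.1(a), for tapered $f$, independence is therefore equivalent to
$$\sum_{l\in L}w(x+l)=\frac1V\int w\qquad\text{for all }x\in\mathbb R^d,\ w\in\mathcal W.\tag{6.2}$$

*Necessity.* Since $f$ vanishes outside $D$, (6.2) implies that $D+L$ is a covering.

Under PID, put $p_l(x)=Vf(x+l)$. Then $\sum_lp_l=1$ and $\sum_lp_l^2=KV$. The closed sets
$$F_l=\{x:p_l(x)=\max_jp_j(x)\}\subset D-l$$
cover $\mathbb R^d$. Only finitely many of them meet $[-1,1]^d$, and none meets two opposite faces of this cube. Lebesgue's covering theorem (cf. Hurewicz and Wallman (1941), Chapter IV) states that such a cover has a point $x_0$ lying in at least $d+1$ of the sets. Consequently,
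$$KV=\sum_lp_l(x_0)^2\le\max_lp_l(x_0)\le\frac1{d+1}.$$
This is (3.1). At an arbitrary $x$, the Cauchy–Schwarz inequality gives $1\le KV\,\#\{l:p_l(x)>0\}$. So at least $d+1$ of the points $x+l$ lie in $D$.

*Sufficiency.* Suppose that $D+L$ is an $m$-fold covering. The $m$th largest of the numbers $\operatorname{dist}(x+l,D^c)$, $l\in L$, is positive, continuous and periodic in $x$. It is thus at least some $\delta>0$. Put
$$b_0(x)=\min\{\delta,\operatorname{dist}(x,D^c)\},\qquad b(x)=b_0(x)\Big/\sum_lb_0(x+l).$$
The function $b$ is continuous and is positive exactly on $D$. Also $b\le1/m$ and $\sum_lb(x+l)=1$. With $m=1$, the density $f\propto\sqrt b$ proves (a).

For (b), take $m=d+1$. Choose an $L$-invariant triangulation of $\mathbb R^d$ so fine that the closed star of each vertex lies in some $D+l$. From each $L$-class of vertices, select one whose closed star lies in $D$. Let $h$ be the sum of the piecewise linear hat functions of the selected vertices. Then $h$ vanishes outside $D$ and $\sum_lh(x+l)=1$. At most $d+1$ terms of this sum are nonzero.

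Write $\mathbf b(x)=(b(x+l))_{l\in L}$ and $\mathbf h(x)=(h(x+l))_{l\in L}$. Then
$$\|\mathbf b(x)\|_2^2\le\frac1{d+1}\le\|\mathbf h(x)\|_2^2,\tag{6.3}$$
and the second inequality is strict unless $x$ is the barycentre of a $d$-simplex. Where $\mathbf b(x)\ne\mathbf h(x)$, let $t(x)$ be the larger root of the quadratic equation
$$\|(1-t)\mathbf b(x)+t\mathbf h(x)\|_2^2=\frac1{d+1}.$$
By (6.3), this root exists and lies in $[0,1]$. It is continuous on the open set $\{\mathbf b\ne\mathbf h\}$ and can equal one only at barycentres. Elsewhere put $t(x)=0$, which also solves the equation.

The function $t$ is $L$-periodic. The product $t(h-b)$ is continuous everywhere, because $t$ is bounded and $h-b$ vanishes wherever $\mathbf b=\mathbf h$. Hence
$$f=V^{-1}\{(1-t)b+th\}$$
is a continuous density that vanishes outside $D$. It is positive at all but finitely many points of $D$. The periodizations of $f$ and $f^2$ are constant, so (6.2) holds. ∎

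### 6.4 Proof of Corollary 3.2

Let $\Lambda\subset\mathbb Z^d$ have index $M$. Then $H=L/\mathbb Z^d$ is a subgroup of $\mathbb T^d$ of order $M$. The covering multiplicity at $x$ is $\#\{h\in H:x+h\in D\}$.

Choose $\min\{d,M\}$ distinct elements $h^{(i)}$ of $H$. Choose $x$ so that, for each $i$, the $i$th coordinate of $x+h^{(i)}$ is $1/2$. The multiplicity at $x$ is then at most $\max\{M-d,0\}$, and Theorem 3.1 gives $M\ge m$.

For the converse, let $\mathbf 1=(1,\dots,1)$ and $G_M=\{(j/M)\mathbf 1:j\in\mathbb Z\}\subset\mathbb T^d$. The complement of $Q_{1/(2M)}$ in $\mathbb T^d$ is a union of $d$ open slabs of width $1/M$. Each slab contains at most one point of any coset of $G_M$. Thus
$$\text{every coset of }G_M\text{ has at most }d\text{ points outside }Q_{1/(2M)}.\tag{6.4}$$
(This use of diagonal shifts is familiar from Kolmogorov's superposition theorem.) The lattice $\{k\in\mathbb Z^d:m\text{ divides }k_1+\dots+k_d\}$ has $H=G_m$. By (6.4), $D+L$ is an $(m-d)$-fold covering, and Theorem 3.1 applies. ∎

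## 7 Proofs of the results from Section 4

### 7.1 Preliminaries

Put $s=\binom d2+1$. Let $r>s$, and let $p_1,\dots,p_r$ be distinct primes with $\sum_i1/p_i\le1/(4\pi)$. In particular, each $p_i$ exceeds $12$. Put $N=p_1\cdots p_r$ and $G=G_N$.

For $g=(j/N)\mathbf 1\in G$, call $[g]_i=j\bmod p_i$ the $i$th *residue* of $g$. An element of $G$ is zero if and only if all its residues are zero. For $k\in\mathbb Z^d$, put $\sigma(k)=k_1+\dots+k_d$. For $j\in\mathbb Z$, define
$$E_j=\{b\in\mathbb Z:\ b\equiv j\ (\mathrm{mod}\ p_i)\text{ for all but at most }s\text{ indices }i\}.$$

A continuous function $u$ on $\mathbb T^d$ is called *sparse* if, for every $x$, the function $g\mapsto u(x+g)$ on $G$ depends on at most $s$ residues. Which residues these are may vary with $x$, and the construction relies on this freedom.

**Lemma 7.1.** *If $u$ is sparse and $\sigma(k)\notin E_0$, then $\hat u(k)=0$.*

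**Proof.** By translation invariance,
$$\hat u(k)=\frac1N\int_{\mathbb T^d}e(-k\cdot x)\sum_{g\in G}u(x+g)e(-k\cdot g)\,dx.$$
Fix $x$. More than $s$ of the primes do not divide $\sigma(k)$. So there is an index $i$ such that $p_i\nmid\sigma(k)$ and $u(x+g)$ does not depend on $[g]_i$.

Replacing $g$ by $g+p_i^{-1}\mathbf 1$ changes only the $i$th residue. This substitution leaves the inner sum unchanged, and it also multiplies the sum by $e(-\sigma(k)/p_i)\ne1$. The sum is therefore zero. ∎

The next lemma is a variant of the constructions of Kříž (1987) and Ruzsa (1991).

**Lemma 7.2.** *Given $\varepsilon>0$, one can choose $r$ and the primes so that, for $q=2$ and $q=3$, there is an $N$-periodic set $A_q\subset\mathbb Z$ of density greater than $1/q-\varepsilon$ with*
$$(A_q-A_q)\cap E_j=\emptyset\qquad\text{for }0<|j|<q.$$

**Proof.** Put $a_i=\lfloor p_i/q\rfloor$ and $\Psi(m)=\sum_{i=1}^re(ma_i/p_i)$. If $b\in E_j$ and $|j|\le2$, then
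$$|\Psi(m+b)-e(j/q)\Psi(m)|\le2s+\sum_i|e(ja_i/p_i)-e(j/q)|\le2s+1.$$
Let $S=\{z\in\mathbb C:0<\arg z<2\pi/q\}$. Let $A_q$ consist of those $m$ for which the closed disc of radius $2s+1$ about $\Psi(m)$ lies in $S$. If $m\in A_q$ and $b\in E_j$ with $0<|j|<q$, then $\Psi(m+b)\in e(j/q)S$. This sector is disjoint from $S$, so $m+b\notin A_q$.

Now let $m$ be uniformly distributed modulo $N$. By the Chinese remainder theorem, the terms of $\Psi(m)$ are independent, and the $i$th is uniform on the $p_i$th roots of unity. As vectors in $\mathbb R^2$ they are bounded, with mean zero and covariance matrix $\frac12I_2$. As $r\to\infty$, with any permitted choice of primes, $r^{-1/2}\Psi(m)$ converges in law to an isotropic Gaussian vector. Since $s$ is fixed, the density of $A_q$ tends to $1/q$. ∎

The character $e(t)$ has no continuous real phase on $\mathbb T$. The last lemma removes its winding while using only one residue at a time.

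**Lemma 7.3.** *There is a continuous function $\varphi:\mathbb T\to\mathbb R$ with the following properties.*

*(a) For each $t$, there is an index $i$ such that $\varphi(t+j/N)-(t+j/N)$, taken modulo one, depends only on $j\bmod p_i$.*

*(b) If $N\nmid j$, then $\varphi(t+j/N)-\varphi(t)\notin\mathbb Z$ for almost every $t$.*

**Proof.** The numbers $N/p_i$ have greatest common divisor one, so there are integers $c_i$ with $\sum_ic_iN/p_i=1$. Let $\chi_i:\mathbb R\to\mathbb R$ be the continuous function with $\chi_i(0)=0$ that increases linearly by one on each interval
$$\frac1N\Big[mp_i+\frac{i-1}r,\ mp_i+\frac ir\Big],\qquad m\in\mathbb Z,$$
and is constant between these intervals. Then $\chi_i(t+p_i/N)=\chi_i(t)+1$. It follows that
$$\varphi(t)=t-\sum_ic_i\chi_i(t)$$
has period one.

For (a), choose $i$ so that the fractional part of $Nt$ lies in $[(i-1)/r,i/r)$. Then $\chi_l(t+j/N)$ is an integer for all $l\ne i$ and all $j$. The remaining term $\chi_i(t+j/N)$, modulo one, depends only on $j\bmod p_i$.

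For (b), consider an interval between consecutive multiples of $1/(rN)$. On it, each of $\chi_i(t)$ and $\chi_i(t+j/N)$ is either an integer constant or $rNt$ plus an integer constant. Hence $\varphi(t+j/N)-\varphi(t)\equiv j/N+at\pmod1$ on this interval, for some integer $a$. If $a=0$, this is never an integer. Otherwise it is an integer for only finitely many $t$ in the interval. ∎

### 7.2 Proof of Theorem 4.1

Regard $f$ as a bounded function on $\mathbb T^d$. Call a nonzero $k\in\mathbb Z^d$ *forbidden* if $\hat w(k)\ne0$ for some $w\in\mathcal W$. The set of forbidden vectors is symmetric.

Suppose that $q$ integer points have pairwise forbidden differences, and let $0<\rho_0<\rho$. The corresponding $q$ translates of $\Lambda_R$ in Proposition 2.1(b) are then disjoint. Thus $q\rho_0R^d\le(R+O(1))^d$, and so $\rho\le1/q$.

(a) Unless $f=1$ almost everywhere, $f^2$ is not constant. Some $k$ is then forbidden, and the points $0,k$ give $\rho\le1/2$.

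(b) Put $g=f-1$, so that $\hat g(0)=0$. Suppose first that $g^2$ is not almost everywhere constant. Then for some $k\ne0$,
$$0\ne\widehat{g^2}(k)=\widehat{f^2}(k)-2\hat f(k)=\sum_{a\in\mathbb Z^d}\hat g(a)\hat g(k-a).$$
The middle expression shows that $k$ is forbidden. The last one supplies an $a\notin\{0,k\}$ such that $a$ and $k-a$ are forbidden. The points $0,a,k$ give $\rho\le1/3$.

If $g^2$ is constant almost everywhere, then $f$ takes at most two values on $D$. Being continuous on a connected set, it equals $1/|D|$ there. If $|D|<1$, then $g=-1$ on a set of positive measure. This forces $f=2$ on $D$, that is, $|D|=1/2$. ∎

### 7.3 Proof of Theorem 4.2

Choose the primes and the sets $A_q$ as in Lemma 7.2. Put
$$\eta=\frac1{4N},\qquad\Lambda_q=\{k\in\mathbb Z^d:\sigma(k)\in A_q\}.$$
The set $\Lambda_q$ is periodic and has the same density as $A_q$. Let $D\supset Q_\eta$ be a region. The aim is to construct a continuous $\Phi:\mathbb T^d\to\mathbb R$ such that

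- (P1) $u(x)=e(\Phi(x)-x_1)$ is sparse;
- (P2) $\Phi=0$ outside $D$;
- (P3) $\Phi(x)\notin\mathbb Z$ for almost every $x\in D$.

**Step 1: Interpolation along cosets.** Let $\beta:\mathbb T^d\to[0,1]$ be continuous, equal to one outside $Q_\eta$ and to zero on $Q_{2\eta}$. Call a point $y$ *marked* if $\beta(y)>0$. By (6.4), each coset of $G$ contains at most $d$ marked points.

For distinct points $y,z$ of one coset, let $i(y,z)=i(z,y)$ be the least index $i$ with $[y-z]_i\ne0$. For $y\in x+G$, define
$$a(x,y)=\beta(y)\prod_{z\in x+G,\ z\ne y}\Big(1-\beta(z)\,1\big\{[x-y]_{i(y,z)}\ne0\big\}\Big)\in[0,1].$$
These weights have four properties.

(i) *For each $g\in G$, $a(x,x+g)$ is continuous in $x$.* Indeed, on writing $z=x+h$, the indicators depend only on $g$ and $h$.

(ii) *On a fixed coset, the functions $x\mapsto a(x,y)$ together depend on at most $\binom d2$ residues.* They vanish unless $y$ is marked, and unmarked points $z$ contribute the factor one. Only the indices $i(y,z)$ of marked pairs remain.

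(iii) *If $x\notin D$, then $a(x,x)=1$.* In this case $\beta(x)=1$ and all the indicators vanish.

(iv) *If $a(x,y)=1$, then $a(x,y')=0$ for every $y'\ne y$.* This is clear if $y'$ is unmarked. If $y'$ is marked, put $i=i(y,y')$. The factor $z=y'$ in $a(x,y)$ must equal one, so $[x-y]_i=0$. Hence $[x-y']_i\ne0$. Since $\beta(y)=1$, the factor $z=y$ in $a(x,y')$ vanishes.

With $\varphi$ from Lemma 7.3, put
$$\Phi_0(x)=\varphi(x_1)-\sum_{y\in x+G}a(x,y)\varphi(y_1).$$
This function is continuous by (i). It satisfies (P1) by (ii) and Lemma 7.3(a), since $s=\binom d2+1$. It satisfies (P2) by (iii) and (iv).

**Step 2: Full support.** Let $\delta:\mathbb T^d\to[0,1]$ be continuous and positive exactly on $D$. Define
$$\zeta(x)=\prod_{y\in x+G}\big(1-(1-\delta(y))\,a(x,y)\big),\qquad\Phi_t=\Phi_0+t\zeta\quad(t\in\mathbb R).$$
The function $\zeta$ is continuous and vanishes outside $D$. On each coset it depends only on the residues in (ii). Hence every $\Phi_t$ satisfies (P1) and (P2).

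Suppose that $x\in D$ and $\zeta(x)=0$. Then $a(x,y)=1$ for some $y\in x+G$ outside $D$, and in particular $y\ne x$. By (iv),
$$\Phi_t(x)=\varphi(x_1)-\varphi(x_1+j/N)\qquad\text{for some }j\text{ with }N\nmid j.$$
By Lemma 7.3(b), this is an integer only for $x$ in a null set.

If $\zeta(x)\ne0$, then $\Phi_t(x)\in\mathbb Z$ for only countably many $t$. By Fubini's theorem, $\Phi_t$ therefore satisfies (P3) for almost every $t$. Fix such a $t$ and put $\Phi=\Phi_t$.

**Step 3: The densities.** Every integer power of $u$ is sparse, and $e(j\Phi(x))=e(jx_1)u(x)^j$. By Lemma 7.1, the $k$th Fourier coefficient of $e(j\Phi)$ vanishes unless $\sigma(k)\in E_j$. Lemma 7.2 now gives
$$\widehat{e(j\Phi)}(k)=0\qquad\text{for }k\in(\Lambda_q-\Lambda_q)\cup\{0\},\quad0<|j|<q.\tag{7.1}$$
The case $k=0$ holds because $r>s$ and no $p_i$ divides $j$.

Let $F=2\sin^2\pi\Phi$. Then
$$F=1-\cos2\pi\Phi,\qquad F^2=\tfrac32-2\cos2\pi\Phi+\tfrac12\cos4\pi\Phi.$$
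By (7.1), $\int F=1$ and $\int F^2=3/2$. Moreover, $\hat F$ vanishes at the nonzero differences of $\Lambda_2$, and both $\hat F$ and $\widehat{F^2}$ vanish at those of $\Lambda_3$.

By (P2), the restriction of $F$ to $Q$ extends by zero to a continuous function on $\mathbb R^d$ that vanishes outside $D$. By (P3), its support is $\bar D$. Take $f\propto\sqrt F$ under MID and $f=F$ under PID. Proposition 2.1(a) completes the proof. ∎

### 7.4 Proof of Theorem 4.3

Let $0<\rho_0<\rho$. Write the measure of Lemma 6.1 as $\mu=a(\delta_0+\nu)$, where $a=\mu(\{0\})\ge\rho_0$ and $\nu\ge0$. Put $v=af$ and $c=aK$. Since $f$ is continuous on $\mathbb R^d$ and compactly supported, the identities
$$v+v*\nu=1,\qquad v^2+v^2*\nu=c$$
hold everywhere.

Let $M=\max v>0$. The second identity gives $M^2\le c$. By continuity, there is a point where $v=M/2$. At this point $v^2*\nu\le M\,(v*\nu)=M(1-M/2)$. Hence
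$$M^2\le c\le\frac{M^2}4+M\Big(1-\frac M2\Big)=M-\frac{M^2}4.$$
It follows that $M\le4/5$. Since $M-M^2/4$ is increasing on $[0,4/5]$, this gives $c\le16/25$. Thus $\rho_0K\le16/25$ for every $\rho_0<\rho$. ∎
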